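# Dense $b$-Matching with an Almost Linear Number of Selections, for Every $b$

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation for bipartite maximum weight $b$-matching reads the weights through *selection*: a node asks for the $k$th largest of its weights, after an offset has been added for each candidate neighbor. We show that very few selections are needed. For polynomially bounded integer weights on $N$ nodes and any fixed $\epsilon>0$, a randomized algorithm finds an optimal $b$-matching, with high probability, using $O(N^{1+\epsilon})$ insertions, deletions and queries in selection data structures. It uses $O(N^{1+\epsilon})$ further time and memory in the real RAM model. The bounds do not depend on the target degrees. The solution may have $\Theta(N^2)$ edges, so it is returned in compact form. For such weights in fixed dimension $d$, the total time is $O(N^{1+\epsilon})$ for $\ell_1$ and $\ell_\infty$ distances, and $O(N^{2-1/(d+1)+\epsilon})$ in expectation for any fixed semialgebraic weight function.

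## 1 INTRODUCTION

In the dense bipartite $b$-matching problem, each of $N$ nodes must be joined to a prescribed number of distinct nodes on the other side, and the total weight is to be maximized. In machine learning the weights are usually computed from node descriptors, so the input is much smaller than the weight matrix.

Huang and Jebara (2011) exploit this by writing an iteration of belief propagation as two selections per node, and by answering selections without reading whole rows. Their $O(N^{2.5})$ time bound assumes constant $b$, randomly ordered messages, and convergence in $O(N)$ iterations, which amounts to $O(N^2)$ selections. They leave a more realistic analysis open.

This article shows that $N^{1+\epsilon}$ operations on selection structures are sufficient, nearly as few as in a single iteration. No distributional assumption is made, and the degrees are arbitrary. There are two forms of the result, both holding with high probability.

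- For real weights with a unique optimum, the algorithm returns one number $\alpha_v$ per node such that the optimum is exactly $\{(u,v):W(u,v)+\alpha_u+\alpha_v>0\}$. The cost has a factor $\log^2(2+\max|W|/\Delta)$, where $\Delta$ is a lower bound on the margin over the second best $b$-matching (Theorem 1).
- For integer weights, with ties allowed, it returns an $O(N^{1+\epsilon})$-word description of an optimum. The cost has a factor $\log^2(2+\max|W|)$ (Theorem 2).

The main difficulty is large $b$. Since an edge can be used only once, the optimum need not be sparse, and any method that handles matched edges individually takes $\Omega(bN)$ time. Changing one offset can alter the degrees of $\Theta(N)$ other nodes, and we cannot afford to inform them.

We minimize a smoothed dual objective in which each edge has its own smoothing width. The widths are encoded by a constant number of partitions of the nodes, refined so that each node rarely moves relative to its clusters. When a node does move, its total effect on a cluster is counted exactly. Individual members recount their edges only when random signals tell them to.

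**Related Work.** Belief propagation for $b$-matching is due to Huang and Jebara (2007). Even for $b=1$, it can need $\Omega(N\max|W|/\Delta)$ iterations (Holldack, 2018). General flow algorithms take $N^{2+o(1)}$ time on the explicit graph (Chen et al., 2022; Wice, 2026). Van den Brand et al. (2026) reduce the space to $\tilde O(N^{1.5})$, using $\tilde O(\sqrt N)$ passes over all edges.

For $b=1$, Vaidya (1989) introduced the use of weighted nearest neighbor structures, and Sharathkumar and Agarwal (2012) obtained $\tilde O(N^{1.5})$ such operations per scale. Cabello et al. (2023) use compressed representations of geometric graphs for matching and bottleneck problems. Beretta et al. (2025) reduce approximate transport to approximate closest pair. These results concern problems with sparse optimal solutions. We know of no earlier subquadratic algorithm for $b=\Theta(N)$ with the weight functions of Section 3 in dimension two or more.

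Descent on the dual along cuts, and the two dynamic graph structures we use, come from van den Brand et al. (2024). Li and Wice (2026) use the same cut structure without an interior point method. Our resampling schedule adapts the proactive resampling of Bernstein et al. (2022), and our tie breaking is in the spirit of Mulmuley et al. (1987).

**Outline.** Section 2 gives the algorithm and its analysis. Section 3 derives running times for specific weight functions, and Section 4 discusses limitations.

## 2 ALGORITHM DESCRIPTION

We define the problem and the smoothed objective, describe the descent and the estimates that drive it, and then prove correctness and the cost bounds.

### 2.1 Dense $b$-Matching by Selection

The node set $V$ consists of *rows* and *columns*, $N$ in total. A row $u$ and a column $v$ have weight $W(u,v)=W(v,u)$. A $b$-matching is a set of row–column pairs in which each node $v$ has degree exactly $b_v$. We assume one exists.

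A *selection structure* stores a multiset of entries $(v,\beta)$, where the nodes $v$ lie on one side and the offsets $\beta$ are real. An *operation* inserts an entry, deletes one, or returns the $k$th largest value of $W(u,v)+\beta$ for a given $k$ and a given node $u$ on the other side. The algorithm keeps many such structures, all initially empty. It uses them only to count values above a threshold, by binary search on $k$, so structures that count directly serve equally well.

Other work is measured in the real RAM, with logarithms, exponentials and uniform random reals. High probability means $1-N^{-c}$ for any fixed $c$.

To handle ties later, we allow a slightly more general instance. Each row has disjoint *slots*, where a slot is a dyadic interval of columns with a real *bonus*. The edges are the pairs $e=(u,v)$ with column $v$ in a slot of row $u$, and their costs are $c_e=-W(u,v)-\text{bonus}$. Let $n_v$ be the number of slots of $v$, or $1$ if it has none, and let $n\ge\sum_v n_v$. The original problem has one slot per row and $n=N$.

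Put $\delta_u=-b_u$ on rows and $\delta_v=b_v$ on columns. For a vector $z$ on the nodes, write $z_e=z_v-z_u$. Potentials $y$ give *slacks* $s_e=c_e-y_e$ and the dual value
$$D(y)=\langle\delta,y\rangle-\sum_e(-s_e)_+ .$$
Every $b$-matching $x$, viewed as a 0/1 vector, satisfies
$$\langle c,x\rangle-D(y)=\sum_e\chi(x_e,s_e),\qquad \chi(x,s)=xs+(-s)_+ . \tag{1}$$
Here $\chi\ge0$ whenever $0\le x\le1$. The *gap* of $y$ is the optimal cost minus $D(y)$.

We seek a gap of at most $\xi$. Let $\bar c\ge\xi$ bound all $|c_e|$, assume $\bar c/\xi\le 2^{O(n)}$, and put $\Lambda=\log(2n\bar c/\xi)$.

### 2.2 Smoothing by Partitions

Fix an integer $p\ge100$, and set
$$\gamma=n^{1/p},\qquad \theta=\gamma^{-11},\qquad \eta=\gamma^{-15},\qquad T=\lceil 12n/(\theta\eta)\rceil .$$
We write $A\lesssim B$ for $A\le n^{o(1)}B$. Constants may depend on $p$, and $n$ is taken large enough in terms of $p$.

For a width $\rho>0$, define
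$$w(s,\rho)=\frac{\rho^{p+1}}{2p(\rho+|s|)^p},\qquad g(s,\rho)=\frac{p\,w(s,\rho)}{\rho+|s|}\le\frac12 .$$
Let $f=g$ for $s\ge0$ and $f=1-g$ for $s<0$. The function $(-s)_++w$ is continuously differentiable in $s$, with derivative $-f$. Thus $f$ is a soft indicator that the edge is matched. Direct calculation gives
$$|\partial_s w|\le pw/\rho,\qquad |\partial_s f|\le p(p+1)w/\rho^2 . \tag{2}$$
Multiplying $\rho$ by $a\ge1$ multiplies $w$ by a factor in $[a,a^{p+1}]$, and $g$ by a factor in $[1,a^{p+1}]$.

**Widths.** Let $\rho_j=\gamma^{j/(p+1)}/n$ for $0\le j\le H=4p(p+1)$, so that $\rho_H=n^3$. We maintain $P=O(1)$ partitions of $V$ into *clusters*, arranged in blocks. For $1\le J<H$, block $J$ has $J$ partitions. Block $H$ has one partition, the *top*, which is always $\{V\}$. A partition $\Pi$ in block $J$ has scale $\rho_\Pi=\rho_J$.

Let $\mathrm{sep}_J(e)$ count the partitions in block $J$ that separate the ends of $e$. The *index* of $e$ is
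$$j(e)=\max_J\min\{J,\mathrm{sep}_J(e)\}<H .$$
This definition has two consequences.

1. Some partition in block $j(e)+1$ keeps the ends of $e$ together, since $\mathrm{sep}_{j(e)+1}(e)\le j(e)$. The first such partition is the *monitor* $\Pi(e)$.
2. Separating the ends in a partition of block $J$ raises $j(e)$ by at most one, and does not change it if $j(e)\ge J$.

Let $k_v$ count how often $v$ has been on the side with fewer nodes when a cluster was split. Then $k_v\le Z:=P\log_2n$. Put
$$\lambda_v=2-k_v/Z\in[1,2],\qquad \rho_e=(\lambda_u+\lambda_v)\rho_{j(e)} .$$
Write $w_e,g_e,f_e$ for the values at $(s_e,\rho_e)$. We call $w_e$ the *energy* of $e$. Raising the index by one multiplies it by at most $\gamma$. Also $\rho_{\Pi(e)}\le\gamma\rho_e$.

**Objective.** Each node has a base mass $\mu_v\ge n_v$ and a *mass* $m_v=\mu_v+\sum_{e\ni v}w_e$. We write $m(S)=\sum_{v\in S}m_v$, and similarly for other node quantities. The algorithm decreases
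$$\Phi=\mathcal E-D(y),\qquad \mathcal E=\sum_ew_e+\sum_v\lambda_v\mu_v\ \ge\ m(V)/2 .$$
The derivative of $-\Phi$ in direction $z$ is
$$r(z)=\langle\delta,z\rangle-\sum_ef_ez_e .$$

For $\Pi$ in block $J<H$, let $w^\Pi_e=w_e$ if $j(e)<J$ and $\Pi$ keeps the ends of $e$ together, and let $w_e^\Pi=0$ otherwise. Let $w^\Pi(S)$ be the sum of $w_e^\Pi$ over edges with exactly one end in $S$.

**Labels.** Each cluster $C$ has an auxiliary *center* with potential $y_C$. A *spoke* joins each node $v$ to the center of its cluster $C$ in each partition $\Pi$. The spoke stores an *anchor* $t_{v,\Pi}$, which is an earlier value of $y_v-y_C$. The *label* of $v$ consists of its cluster names, its anchors and $k_v$.

The *stale slack* of $e=(u,v)$ is $c_e+t_{u,\Pi(e)}-t_{v,\Pi(e)}$. Round it toward zero to the grid $\{\pm\rho_e((1+\eta)^i-1):i=0,1,\dots\}$. Using the result in place of $s_e$ defines $\tilde w_e$, $\tilde w_e^\Pi$ and $\tilde f_e$. These values change only when an end of $e$ changes its label.

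### 2.3 Descent

The descent uses three estimates, maintained in Section 2.4:

- masses $\hat m_v\ge\mu_v$;
- a vector $\hat r$ on nodes and centers, with sum zero, that approximates $r$;
- for each partition $\Pi$ below the top, a sampled graph whose cut values $X^\Pi(S)$ approximate $w^\Pi(S)$.

The spoke of $v$ in $\Pi$ has capacity $\hat m_v/\rho_\Pi$. For $z$ on nodes and centers, set
$$\|z\|=\sum_\Pi\sum_{C\in\Pi}\sum_{v\in C}\hat m_v|z_v-z_C|/\rho_\Pi .$$

Two subroutines are supplied in Section 2.5.

The *cut finder* examines the clusters $C$ of the partitions $\Pi$ below the top. It either returns a cut with $X^\Pi(S)<\gamma^{-3}\min\{\hat m(S),\hat m(C\setminus S)\}$, or guarantees that every cut of every such cluster has $X^\Pi(S)\gtrsim\gamma^{-3}\min\{\hat m(S),\hat m(C\setminus S)\}$.

The *direction finder* stores the potentials. It offers an implicit set $S$ of nodes and centers, together with $a=\langle\hat r,\mathbf 1_S\rangle$ and a number $\ell\ge\|\mathbf 1_S\|$. If $a\le\theta\ell$, then $\langle\hat r,z\rangle\lesssim\theta\|z\|$ for all $z$. It also reports every spoke on which capacity times potential difference has changed by at least $\eta$ since the spoke was inserted or last reported.

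Whenever a spoke is inserted or reported, we compare its anchor with $y_v-y_C$. If they differ by more than $2\eta\rho_\Pi$, node $v$ is *due* until it is refreshed. A change of capacity counts as a new insertion.

---

**Algorithm 1** One Phase. The input $y$ has gap at most $G$. Costs and potentials are measured in units for which $G=100pn$.

1. Make every partition $\{V\}$, with center potential $0$ and exact anchors. Set $k_v=0$ and $\mu_v=n_v$. Initialize the estimates.
2. While $\hat m(V)\le24n$ and fewer than $T$ moves have been made, perform the first applicable action:
   - **Refresh.** If a node $v$ is due, multiply $\mu_v$ by $1+n/T$ and make all its anchors exact.
   - **Split.** If the cut finder returns a cut of $C$, let $S$ be the side with fewer nodes. Create a center with potential $y_C$. Transfer the nodes $v\in S$ to it one at a time, incrementing each $k_v$.
   - **Move.** If the direction finder has $a>\theta\ell$, add $(\eta/\ell)\mathbf 1_S$ to $y$.
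   - Otherwise, return *stalled*.
3. Return *advanced*.

---

The full algorithm starts with $y=0$ and $G=n^2\bar c$, which bounds the gap by (1). It repeats phases until one stalls. It then stops if $G\le\xi$, and otherwise halves $G$ and continues. All structures are discarded between phases.

### 2.4 Sufficient Recounting

Let $F_v$ be the sum of $\tilde f_e$ over the edges at $v$, negated if $v$ is a row. Node $v$ stores the value $\hat F_v$ of $F_v$ at its last *recount*. Since then, its neighbors may have changed their labels. Let $\pi_{v,\Pi}$ be the part of the resulting change in $F_v$ that came from edges whose monitor, just before the label change, was $\Pi$.

We cannot keep the individual $\pi_{v,\Pi}$ up to date. We do maintain, exactly, the cluster totals
$$Q_C=\sum_{v\in C}\pi_{v,\Pi}\qquad(C\in\Pi).$$
The gradient estimate is $\hat r_v=\delta_v-\hat F_v$ on nodes and $\hat r_C=-Q_C$ on centers. Its sum is zero because $F_v=\hat F_v+\sum_\Pi\pi_{v,\Pi}$ and $\sum_vF_v=\sum_v\delta_v=0$.

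A recount of $v$ computes each $\pi_{v,\Pi}$ and subtracts it from the corresponding $Q_C$. It then sets $\hat F_v=F_v$ and $\hat m_v=\mu_v+\sum_{e\ni v}\tilde w_e$. After this, the $\pi_{v,\Pi}$ are zero.

Each node also owns a sample. To *draw* it, the node discards its previous sample and takes an independent $\mathrm{Poisson}(\tilde w^\Pi_e/\eta)$ number of copies of each incident edge $e$, for each $\Pi$ below the top. Each copy has capacity $\eta$. The surviving copies of all nodes form the graphs $X^\Pi$.

Requests for new samples are numbered $1,2,\dots$. To serve request $i$, let $2^h$ be the largest power of two dividing $i$. All nodes whose latest request lies in $(i-2^h,i]$ then draw together, as one *batch*. Each request takes part in $O(\log n)$ batches. Moreover, the current samples come from $O(\log n)$ batches, one for each nonzero binary digit of the current request number.

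A phase begins by recounting every node and requesting a sample for it. Every later label change goes through Algorithm 2.

---

**Algorithm 2** Relabeling a Node $u$.

1. Recount $u$.
2. Along each edge $e$ at $u$, send an independent $\mathrm{Poisson}(\tilde w_e/\eta)$ number of *pings* to the other end.
3. Change the label. For each $\Pi$, add the total change in the $\pi_{v,\Pi}$ to $Q_C$, where $C$ is the former cluster of $u$ in $\Pi$.
4. Recount $u$, and every $v$ that has received at least $\hat m_v$ pings since its last recount.
5. Delete all sample copies with an end that was just recounted. Request a sample for each recounted node, and for each $v$ that has lost at least $\hat m_v$ of the copies it last drew.

---

Step 3 keeps the totals exact. An edge at $u$ with monitor $\Pi$ has its other end in $C$, and Step 1 has cleared the contribution of $u$ itself.

### 2.5 Implementation Details

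**Claim 1.** *A recount of $v$, Step 3 for $v$, or the drawing of pings or a sample at $v$ takes $\lesssim(n_v+k)\Lambda/\eta$ operations and time, where $k$ is the number of items drawn. Relabeling $v$ inserts and deletes $\lesssim n_v$ entries.*

*Proof.* The spoke graph is connected and has capacities at least $1/\rho_H$, so a move changes a potential by at most $\rho_H$. Each value of $G$ is used for $O(1)$ phases (Claim 5). All potentials and stale slacks are therefore bounded by $n^{O(1)}\bar c/\xi$ in phase units, and only $O(\Lambda/\eta)$ grid points matter.

Fix $k_u$, $k_v$ and the set of partitions in which $u$ and $v$ have the same cluster name. This fixes the width and monitor of their edge. Each of $\tilde w_e,\tilde w^\Pi_e,\tilde f_e$ is then a step function, with $O(\Lambda/\eta)$ steps, of $W(u,v)$ plus one offset from each end.

Keep a selection structure for each side and each occurring combination of the following: a set of partitions, cluster names in those partitions, a value of $k_v$, and the partition whose anchor supplies the offset. A label belongs to $O(1)$ combinations. Inclusion–exclusion over the sets of partitions restricts a count to any exact pattern of agreement. Hence one of the step functions can be summed with $\lesssim\Lambda/\eta$ counts.

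To respect slots, subdivide these structures further. Store a column under every dyadic interval containing it. A row then queries each of its slots separately. Store a row once per slot, with the bonus included in its offset, under that slot's interval paired with every dyadic interval of rows containing it. A column queries the $O(\log n)$ intervals containing it.

To sample, compute the total intensity and draw the Poisson total. Locate each item by descending the dyadic intervals, choosing a child in proportion to its sum. A row first chooses among its slots, whose sums it computes once.

Step 3 is a difference of two sums of the same kind, in which the agreement pattern is taken against both the old and the new label of the querying node.

Finally, each relabeling leaves a permanent *record* of the old and new labels. Records are stored in the same manner, with both sets of names. Given a label for $v$, the change that a record causes in $F_v$, restricted to former monitor $\Pi$, is again a difference of two step functions. Let $A_{v,\Pi}$ be its sum over all records, evaluated at the current label of $v$. Save this sum at every recount and label change of $v$. In between, the label of $v$ is constant, so $\pi_{v,\Pi}$ equals the current sum minus the saved sum. ∎

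We use two deterministic results of van den Brand et al. (2024). They apply to graphs whose capacities lie between an inverse polynomial and a polynomial in the graph size $M$.

**Min-ratio cuts** (their Section 5, with the interface of Definition 5.2). Consider a graph with vertex potentials and a polynomially bounded vector $\hat r$ of sum zero. Let $\|z\|$ be the sum over edges of capacity times absolute difference. In amortized time $M^{o(1)}$, one can insert and delete edges, insert vertices, transfer an amount of $\hat r$ between two vertices, and read a potential.

The structure maintains an implicit set $S$, the value $a=\langle\hat r,\mathbf 1_S\rangle$, and $\ell\ge\|\mathbf 1_S\|$, with $a/\ell\ge M^{-o(1)}\max_z\langle\hat r,z\rangle/\|z\|$. It can add any amount in $(0,1/\ell]$ to the potentials on $S$. For a detection threshold $\eta$, it reports a set containing all edges on which capacity times potential difference has changed by $\eta$ since insertion or the last report. The amortized number of reports per operation is at most $M^{o(1)}/\eta$.

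Applied to the spokes, this is the direction finder. Initial potentials of nodes and new centers are kept as separate additive constants.

**Tree cut sparsifiers** (their Definition 1.4, Theorem 1.5 and Section 4). Under $O(M)$ edge updates, one can maintain, in total time $M^{1+o(1)}$, a capacitated tree containing the vertices of the graph. The minimum cut between any two disjoint vertex sets in the tree is between $1$ and $M^{o(1)}$ times that in the graph.

**Claim 2.** *The cut finder can be maintained in amortized time $n^{o(1)}$ per changed sample copy, changed mass or transferred node, plus $\lesssim n\gamma$ per phase.*

*Proof.* Keep one tree sparsifier for each cluster. Join its nodes to a massless hub by edges of capacity $n^{-2}$. Pad it with massless nodes to size at least $\gamma$, so that capacities are polynomial in its size. Rebuild it after as many updates as its size. After a split, build a new sparsifier for $S$, and leave the nodes of $S$ massless in the old one.

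We look for a tree edge whose capacity is below $\gamma^{-3}$ times the $\hat m$-mass of its lighter side. Such an edge defines a cut of the required kind.

Suppose there is none, and root the tree at a weighted centroid. Any edge set separating $S$ from $C\setminus S$ separates one of these two sets entirely from the root. Its capacity is therefore at least $\gamma^{-3}\min\{\hat m(S),\hat m(C\setminus S)\}$. The guarantee follows, since the hub edges contribute at most $1/n$.

The search takes polylogarithmic time with top trees (Alstrup et al., 2005), which also maintain the centroid. For each piece of the top tree, store its mass and the minimum of capacity minus $\gamma^{-3}$ times the mass cut off within the piece. Keep this minimum separately for edges off the boundary path and for each direction along that path. These values merge in constant time, and exposing the centroid gives the desired minimum. Storing node counts as well lets us list the side with fewer nodes. ∎

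### 2.6 Analysis

We analyze a phase whose input has gap at most $G$. The concentration bounds are applied to its first $n^2$ relabelings and batches. Claim 7 shows that the phase ends before either limit is reached.

**Claim 3.** *Every anchor is within $4\eta\rho_\Pi$ of its exact value, even during a move. Also $\mu(V)\le2n$, and each node is relabeled $\lesssim\gamma^{26}$ times.*

*Proof.* No node is due when a move begins. Each anchor had error at most $2\eta\rho_\Pi$ at its last comparison, and the unreported change since then is below $\eta\rho_\Pi$. The move has norm at most $\eta$, so it adds at most $\eta\rho_\Pi$. Splits preserve $y_v-y_C$.

When $v$ is refreshed, one of its spokes has changed by more than $2\eta\rho_\Pi$ since the anchors of $v$ were last reset. Its capacity was at least $\mu_v/\rho_\Pi$ throughout. The moves have total norm at most $T\eta$, so the sum of $\mu_v$ over all refreshes is at most $T/2$. Thus $\mu(V)$ grows by at most $n$.

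Each refresh multiplies $\mu_v$ by $1+n/T$, so $v$ has $O((T/n)\log n)$ refreshes. It is transferred at most $Z$ times. ∎

**Claim 4.** *With high probability, the following hold between calls to Algorithm 2, including during moves:*

*(a) $m_v/2\le\hat m_v\le2m_v$ for every node $v$.*

*(b) $|\langle\hat r,z\rangle-r(z)|\le\gamma^3\eta\|z\|$ for every $z$.*

*(c) For every subset $S$ of a cluster of a partition $\Pi$ below the top,*
$$w^\Pi(S)\lesssim X^\Pi(S)+\gamma^{-5}m(S),\qquad X^\Pi(S)\lesssim w^\Pi(S)+\gamma^{-5}m(S).$$

*Proof.* By Claim 3, the stale slack differs from $s_e$ by at most $8\eta\rho_{\Pi(e)}\le8\gamma\eta\rho_e$. Rounding changes $w$ and $g$ by factors $1+O(\eta)$. So (2) gives
$$\tilde w_e=(1+o(1))w_e,\qquad |\tilde f_e-f_e|\lesssim\gamma^2\eta\,w_e/\rho_{\Pi(e)} . \tag{3}$$
A relabeling preserves $s_e$, changes $j(e)$ by at most one, and multiplies $w_e$ and $g_e$ by at most $\gamma$. In terms of the values before it,
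$$\tilde w_e\text{ and }\tilde w_e^\Pi\text{ change by }\lesssim\gamma\tilde w_e,\qquad \tilde f_e\text{ changes by }\lesssim\gamma^2\tilde w_e/\rho_{\Pi(e)} . \tag{4}$$

We need one tail bound. Generate finitely many Poisson variables in sequence, each mean being determined by the past. Let $Y$ be their sum and $R$ the sum of their means. Both $2^Ye^{-R}$ and $e^{(1-1/e)R-Y}$ have expectation one, so
$$\Pr[Y>2R+2t]\le e^{-t},\qquad \Pr[R>2Y+2t]\le e^{-t}. \tag{5}$$

*Masses and gradient.* Let the *exposure* $h_v$ be the sum of $\tilde w_{uv}$, taken just before each relabeling of a neighbor $u$, since the last recount of $v$. Apply (5) to the pings received by every node over every interval of relabelings. After Step 4, node $v$ holds fewer than $\hat m_v$ pings, so
$$h_v\le\eta\,(2\hat m_v+O(\log n))\lesssim\eta\,\hat m_v .$$
By (4), since the last recount of $v$,
$$\text{the total variation of the }\tilde w_e\text{ and }\tilde w^\Pi_e\text{ at }v\text{ is }\lesssim\gamma\eta\,\hat m_v, \tag{6}$$
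and $|\pi_{v,\Pi}|\lesssim\gamma^2\eta\,\hat m_v/\rho_\Pi$. Part (a) follows from (3) and (6).

Because the totals $Q_C$ are exact,
$$\langle\hat r,z\rangle-r(z)=\sum_\Pi\sum_{C\in\Pi}\sum_{v\in C}\pi_{v,\Pi}(z_v-z_C)+\sum_e(f_e-\tilde f_e)z_e .$$
The first term has magnitude $\lesssim\gamma^2\eta\|z\|$. For the second, use $|z_e|\le|z_u-z_C|+|z_v-z_C|$, where $C$ is the common cluster in $\Pi(e)$. Then (3) and (a) give the same bound. This proves (b).

*The samples do not miss a cut.* Fix $\Pi$, a set $S\subseteq V$, and a batch number for each $v\in S$. Let $Y$ count the copies on edges leaving $S$ that these nodes draw in their specified batches, and let $R$ be the sum of the means. There are $n^{O(|S|)}$ choices for a given $|S|$. By (5), $R\le2Y+O(|S|\log n)$ for all choices simultaneously.

Now choose the batches of the current samples. Each was drawn after its owner's last recount, so (6) gives $\tilde w^\Pi(S)\le\eta R+n^{o(1)}\gamma\eta\,\hat m(S)$. Each owner $v$ has lost fewer than $\hat m_v$ copies, so $\eta Y\le X^\Pi(S)+\eta\,\hat m(S)$. Since $|S|\le\hat m(S)$, the first inequality of (c) follows.

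*The samples do not overstate a cut.* Fix one batch and sets $S'\subseteq S$. By (5) and a union bound, the copies it draws between $S'$ and $V\setminus S$ have total capacity at most four times the $\tilde w^\Pi$-energy between these sets at that time, plus $O(\eta|S|\log n)$.

Take $S'$ to be the nodes of $S$ not recounted since the batch. Every surviving copy of the batch that leaves $S$ has an end in $S'$. By (6), the batch contributes $\lesssim\tilde w^\Pi(S)+\gamma\eta\,\hat m(S)$. Only $O(\log n)$ batches have surviving copies, which proves the second inequality. ∎

From now on we assume these estimates hold.

**Claim 5.** *A phase never lowers $D$ by more than $5n$, and a phase that advances raises $D$ by at least $n$. Hence at most $100p$ phases advance for each value of $G$. Within a phase, the sum of $m(S)$ over all splits is $\lesssim n$.*

*Proof.* Initially each edge has energy at most $2/(pn)$, so $\mathcal E\le3n$. Refreshes add at most $2n$ to $\Phi$ in total, by Claim 3.

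A move $z$ has $\langle\hat r,z\rangle\ge\theta\eta$ and $\|z\|\le\eta$. Claim 4(b) holds along the whole move, so $\Phi$ falls by at least $\theta\eta-\gamma^3\eta^2\ge\theta\eta/2$.

For a split, apply Claim 4(c) to the side of smaller mass. This gives $w^\Pi(S)\le\gamma^{-2}\min\{m(S),m(C\setminus S)\}$. Consider first the effect of incrementing $k_v$ on $S$. It lowers each of these $\lambda_v$ by $1/Z$, and lowers the energy of every edge touching $S$ by at least a $1/(4Z)$ fraction. So $\mathcal E$ falls by at least $m(S)/(8Z)$. Raising the indices then adds at most $\gamma w^\Pi(S)\le m(S)/\gamma$. Altogether, $\Phi$ falls by at least $m(S)/(16Z)$.

With $y^0$ the input of the phase, we obtain
$$D(y)-D(y^0)\ \ge\ \mathcal E-5n+\frac{\theta\eta}{2}\,\#\text{moves}+\sum_{\text{splits}}\frac{m(S)}{16Z}.$$
If $\hat m(V)>24n$, then $\mathcal E>6n$. If $T$ moves have been made, their term is at least $6n$. The bound on splits holds because the left side is at most $G=100pn$. ∎

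**Claim 6.** *If a phase stalls, the gap is at most $G/2$. If, in addition, one $b$-matching $x^*$ costs at least $3nG$ less than every other, then $s_e<0$ on $x^*$ and $s_e>0$ elsewhere.*

*Proof.* Let $C$ be a cluster of a partition $\Pi$ below the top. By the cut finder's guarantee and Claim 4, every $S\subset C$ has
$$w^\Pi(S)\ge2\gamma^{-4}\min\{m(S),m(C\setminus S)\}.$$
Edges with $|s_e|>\gamma^6\rho_e$ have total energy at most $n^2\rho_H\gamma^{-6p}=1/n$. Every other edge counted in $w^\Pi(S)$ has $\rho_e\le4\rho_\Pi$, and hence $g_e\ge w_e/(\gamma^6\rho_\Pi)$. So the sum of $g_e$ between $S$ and $C\setminus S$ is at least $\gamma^{-10}\min\{m(S),m(C\setminus S)\}/\rho_\Pi$.

Let $z$ be a vector on the nodes with $\max z-\min z\le\rho_H$. Give each center an $m$-weighted median of $z$ on its cluster. Integrating the cut bound over the level sets of $z$ yields
$$\sum_{v\in C}m_v|z_v-z_C|/\rho_\Pi\le\gamma^{10}\sum_{e\subseteq C}g_e|z_e| .$$
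The top partition contributes at most $24n$ to $\|z\|$. Therefore $\|z\|\le2P\gamma^{10}\sum_eg_e|z_e|+24n$.

No move is available, so Claim 4(b) gives $r(z)\lesssim\gamma^{-11}\|z\|$. Hence $r(z)\le\frac12\sum_eg_e|z_e|+n$. Put $x_e=f_e+\frac12g_e\operatorname{sign}(z_e)\in[0,1]$. The last inequality says that $\langle\delta,z\rangle\le\sum_ex_ez_e+n$. Writing $s'_e=s_e-z_e$ and rearranging,
$$D(y+z)-D(y)+\sum_e\chi(x_e,s'_e)\ \le\ \sum_e\chi(x_e,s_e)+n\ \le\ G/2 . \tag{7}$$
For the final step, $\chi(x_e,s_e)\le\frac32g_e|s_e|\le\frac32pw_e$ and $\sum_ew_e\le24n$.

It remains to choose $z$. Let $x^*$ be optimal. Take $\tau=0$ for the first assertion and $\tau=3G$ for the second. Direct each unmatched edge from row to column with length $s_e-\tau$. Direct each matched edge backward with length $-s_e-\tau$. A simple directed cycle exchanges $x^*$ for another $b$-matching, so no cycle has negative length.

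Let $z_v$ be the least length of a path ending at $v$, allowing the empty path. By (1), the negative parts of the signed slacks sum to the gap, which is at most $2G$ by Claim 5. Thus $-2G-n\tau\le z_v\le0$, and the range of $z$ is at most $\rho_H$.

The shortest path inequalities give $s'_e\le-\tau$ on $x^*$ and $s'_e\ge\tau$ elsewhere. So $y+z$ has gap zero, and (7) proves the first assertion.

For the second, suppose $s_es'_e\le0$ for some edge. If $s'_e>0$ then $x_e\ge1/4$, and if $s'_e<0$ then $x_e\le3/4$. In both cases $\chi(x_e,s'_e)\ge3G/4$, contradicting (7). ∎

**Claim 7.** *With high probability, a phase takes $\lesssim n\gamma^{98}\Lambda$ operations and time. Its memory and its number of inserted entries are $\lesssim n\gamma^{98}$.*

*Proof.* By (2) and the monitor bound on $|z_e|$ used in Claim 4, a move $z$ changes the masses by $\lesssim\gamma\|z\|$ in total. All moves together thus change them by $\lesssim\gamma\eta T\lesssim n\gamma^{12}$. A split, including its intermediate states, changes them by $O(\gamma\,m(S))$. Claims 3 and 5 now give
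$$\sum_v\max_{\text{time}}m_v\lesssim n\gamma^{12}.$$
Each node is relabeled $\lesssim\gamma^{26}$ times. So the masses of relabeled nodes, summed over all relabelings, total $\lesssim\Omega:=n\gamma^{38}$.

By (5), there are $\lesssim\Omega/\eta$ pings. A recount of $v$ either belongs to a relabeling of $v$ or consumes at least $\hat m_v$ pings. Hence all the values $\hat m_v$ ever stored sum to $\lesssim\Omega/\eta$.

Apply Claim 4(c) to a single node, just before a call to Algorithm 2. It shows that Step 5 deletes $\lesssim\hat m_v/\eta$ copies at a recounted node $v$, where $\hat m_v$ is the earlier value. So $\lesssim\Omega/\eta^2$ copies are lost in this way. It follows that $\hat m_v$, summed over all sample requests, is $\lesssim\Omega/\eta^2$.

Between consecutive requests, a node draws $O(\log n)$ times, each time with the value of $\hat m_v$ that it has at one of those requests. Thus $\lesssim\Omega/\eta^3$ copies are drawn.

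Since $n_v\le\hat m_v$, Claim 1 bounds the cost of all this work by $\lesssim\Omega\Lambda/\eta^4=n\gamma^{98}\Lambda$. The cut finder and the direction finder, including its reports, fit within $\lesssim n\gamma^{98}$. The factor $\Lambda$ arises only from counting queries, which need no lasting storage. Finally, there are $\lesssim n\gamma^{68}<n^2$ relabelings and batches, as assumed. ∎

**Theorem 1.** *Fix $\epsilon>0$. For any feasible instance of Section 2.1, potentials with gap at most $\xi$ can be found with high probability using $O(n^{1+\epsilon}\Lambda^2)$ operations and time. The memory, including the number of stored entries, is $O(n^{1+\epsilon})$.*

*In particular, suppose a dense $b$-matching problem has a unique optimum with margin at least a given $\Delta$, and $\max|W|/\Delta\le2^N$. Then, with high probability, $O(N^{1+\epsilon}\log^2(2+\max|W|/\Delta))$ operations and time yield numbers $\alpha_v$ for which the optimum is $\{(u,v):W(u,v)+\alpha_u+\alpha_v>0\}$.*

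*Proof.* Choose $p\ge\max\{100,100/\epsilon\}$. By Claims 5 and 6, each phase starts with gap at most $G$, and there are $O(\Lambda)$ phases. Apply Claim 7 and a union bound over the phases.

For the second statement, take $\xi=\Delta/(3n)$ and apply Claim 6 to the last phase. Set $\alpha=-y$ on rows and $\alpha=y$ on columns. ∎

With ties, quadratically many edges can have zero slack, and thresholds need not describe any optimum. We cannot perturb each edge independently, because the selection structures would no longer apply. Slots let us perturb only where ties remain.

**Theorem 2.** *Fix $\epsilon>0$. Given integer weights with $\max|W|\le2^N$ and any feasible target degrees, a maximum weight $b$-matching can be found with high probability using $O(N^{1+\epsilon}\log^2(2+\max|W|))$ operations and time, and $O(N^{1+\epsilon})$ memory. The output occupies $O(N^{1+\epsilon})$ words. It decides whether a given pair is matched with one weight evaluation and $O(\log N)$ further time.*

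*Proof.* Let $K$ be the least power of two above $N^{\epsilon}$. Start with one slot per row, and repeat the following round.

1. Give each slot a fresh independent bonus, uniform in $N^{-7}\{1,\dots,N^5\}$.
2. Apply Theorem 1 with $\xi=N^{-8}/4$.
3. Call a slot *open* if it contains an edge with $|s_e|\le\xi$. In every other slot, accept exactly the edges of negative slack. Remove those slots and reduce the target degrees accordingly.
4. Divide each open slot into $K$ dyadic subintervals, or into single columns if it is too short.

Step 3 needs $O(1)$ counts per slot and $O(\log N)$ counts per column, in structures organized by dyadic intervals as in Claim 1.

The bonuses of a $b$-matching total less than one, so an optimum with bonuses is also optimal without them. By (1), that optimum agrees with the sign of $s_e$ wherever $|s_e|>\xi$. Each round therefore preserves the existence of an optimal completion.

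We show that fewer than $2N$ slots are open. Otherwise there are $2N$ edges, in distinct slots, with $|s_e|\le\xi$. Around any cycle of these edges, the alternating sum of costs equals that of the slacks. It is a multiple of $N^{-7}$ of magnitude at most $N\xi$, so it is zero.

Fix any $2N$ edges in distinct slots, choose a spanning forest of them, and condition on its bonuses. At least $N$ edges remain. Each closes a cycle of sum zero with probability at most $N^{-5}$, independently. There are at most $N^{4N}$ choices of edges, so the failure probability is at most $N^{-N}$.

Every round thus has $n=O(NK)$. After $O(1/\epsilon)$ rounds, a round is run in which all slots are single columns, and fewer than $2N$ edges stay open. Any feasible completion on these edges costs at most $D(y)+2N\xi$ in that round's instance, by (1). Since $2N\xi<N^{-7}$, it is optimal. One maximum flow computation finds a completion in $N^{1+o(1)}$ time (Chen et al., 2022).

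The output lists the slots, bonuses and potentials of every round, and the final edges. To test a pair, find the round in which its slot was removed and evaluate its slack. If there is no such round, consult the final list. Rescaling $\epsilon$ gives the stated bounds. ∎

## 3 WEIGHTS FROM NODE DESCRIPTORS

For descriptors in $\mathbb R^d$, counting entries above a threshold is a range counting problem. Known data structures then give total running times.

**Corollary 1.** *Fix $d$ and $\epsilon>0$. Suppose that the weights are integers of magnitude $N^{O(1)}$, or that the optimum is unique with a given margin bound $\Delta\ge\max|W|/N^{O(1)}$. For all feasible target degrees, an optimal $b$-matching can be computed in compact form, with high probability, within the following bounds.*

| Weight function | Time | Memory |
|---|---|---|
| Negative $\ell_1$ or $\ell_\infty$ distance | $O(N^{1+\epsilon})$ | $O(N^{1+\epsilon})$ |
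| Any fixed semialgebraic function, such as negative Euclidean distance or a polynomial kernel | $O(N^{2-1/(d+1)+\epsilon})$ expected | $O(N^{1+\epsilon})$ |
| Inner product or negative squared Euclidean distance | $O(N^{2-2/(d+2)+\epsilon})$ | at most the time |
| Any function computable in constant time | $O(N^{2+\epsilon})$ | $O(N^{1+\epsilon})$ |

*Proof.* The structures of one phase receive $M=O(N^{1+\epsilon})$ insertions in total. A static counting structure becomes dynamic, with logarithmic overhead, by the method of Bentley and Saxe (1980). Deleted entries go into a second structure, whose count is subtracted.

For $\ell_1$, a count is a sum of $2^d$ orthogonal range counts, one for each orthant around the query. For $\ell_\infty$, it is one dominance count in dimension $2d$. Range trees answer these in polylogarithmic time.

For semialgebraic weights, a descriptor and its offset form a point in $\mathbb R^{d+1}$, and the query is a semialgebraic range of constant complexity. Agarwal et al. (2013) give query time $O(M^{1-1/(d+1)+\epsilon})$, with linear space and near-linear expected preprocessing.

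For the third row, absorb any squared norm into the offset, so that the ranges are halfspaces in $\mathbb R^{d+1}$. For $M\le L\le M^{d+1}$, Chazelle et al. (1992) give preprocessing time $O(L^{1+\epsilon})$ and query time $O(M^{1+\epsilon}/L^{1/(d+1)})$. Take $L=M^{2-2/(d+2)}$.

For the last row, scan the entries. In every case, apply Theorem 1 or 2 and rescale $\epsilon$. ∎

## 4 DISCUSSION

Under the weight conditions of Corollary 1, dense bipartite $b$-matching costs only $N^{\epsilon}$ selection operations per node on average, whatever the degrees. When $b=\Theta(N)$, the first three rows of the table are polynomially faster than writing the matched edges down.

The result is asymptotic, and we have not implemented the algorithm. Its constants grow very quickly as $\epsilon$ decreases, since there are $\Theta(\epsilon^{-4})$ partitions and the counts use inclusion–exclusion over them. The algorithm is randomized and is analyzed in real arithmetic. It needs selection at every rank, so a nearest neighbor structure alone does not implement it. Polylogarithmic overhead, a deterministic version, and an extension to non-bipartite graphs are left open.
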